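# An Elementary Proof of the Bijection between Regular Exponential Families and Regular Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft clustering with Bregman divergences rests on a bijection between divergences and exponential families, due to Banerjee, Merugu, Dhillon and Ghosh. Its difficult direction constructs a family from a divergence. The conference version asserts that this is always possible, which is false. The journal version restricts both sides to regular objects and obtains the construction from Devinatz's representation theorem. We give an elementary proof that includes a proof of that theorem. The idea is to cut an exponentially convex function, one coordinate at a time, into pieces that are each nearly a single exponential. For Legendre conjugate pairs $(\phi,\psi)$, the setting of the conference version, we prove that the divergence of $\phi$ comes from an exponential family exactly when $e^\psi$ is exponentially convex. The correspondence is one-to-one when divergences are compared on the interiors of their domains. The bijection between regular families and regular divergences follows.

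## 1 Introduction

A distortion function used for clustering often comes with a noise model. Squared Euclidean distance goes with Gaussians, and the Itakura–Saito distance goes with exponential distributions. The central theorem of Banerjee et al. [1, Theorem 3] explains these pairings. If $\psi$ is the log-partition function of an exponential family and $\phi$ is its Legendre conjugate, then the member with mean $\mu$ has density
$$\exp(-D_\phi(x,\mu))\,b_\phi(x)$$
on the domain of $\phi$. Moreover, the family and the Bregman divergence $D_\phi$ determine each other.

The formula takes one line to check. The difficulty is to start from $\phi$ and find a positive measure whose Laplace transform is $e^\psi$. The proof in [1] assumes that such a measure always exists, but there is none for $\phi(x)=x^4/4$ (Example 1). So the claim that *every* Bregman divergence occurs cannot be proved. The journal version [2, Theorem 6] corrects it to a bijection between *regular* families and *regular* divergences. It takes the measure from a theorem of Devinatz [7], whose usual proof uses the spectral theory of unbounded operators.

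Can the measure be built by elementary means? We show that it can be built by quantization. In one dimension, it suffices to know that a non-negative polynomial is a sum of two squares. In higher dimensions, the one-dimensional case lets us split $e^\psi$ into pieces indexed by the cells of a grid. We replace each piece by a point mass and let the mesh tend to zero. The argument uses no operators, moment theorems or measure extension theorems, and it treats all open convex parameter sets at once.

We obtain the theorem of [1] with its range determined exactly (Theorem 2), and the regular bijection of [2] (Theorem 3). Our contribution is the proof; the representation theorem and the bijection belong to the authors just cited.

Section 2 constructs the measure, and section 3 derives the bijection. Section 4 compares the proof with earlier ones, and section 5 concludes.

Throughout, measures are positive Borel measures, $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$, and $\Theta\subseteq\mathbb R^d$ is non-empty, open and convex. The Laplace transform of a measure $\nu$ is the convex function
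$$L_\nu(\theta)=\int e^{\langle x,\theta\rangle}\,d\nu(x)\in[0,\infty].$$
We use two textbook properties of it [3, Chapter 7].

- *Smoothness.* On an open set where it is finite, $L_\nu$ is smooth and may be differentiated under the integral.
- *Uniqueness.* Two measures whose transforms are finite and equal on a non-empty open set are equal.

Uniqueness extends to finite real linear combinations of such measures, by moving the negative terms to the other side.

## 2 Exponentially Convex Functions

In this section we show that the following condition characterizes Laplace transforms.

**Definition 1** A function $f:\Theta\to\mathbb R$ is *exponentially convex* if it is continuous and
$$\sum_{k,l=1}^n c_kc_l\,f\Big(\frac{\theta_k+\theta_l}{2}\Big)\ge0\tag{2.1}$$
for all $n$, all $\theta_1,\dots,\theta_n\in\Theta$ and all $c_1,\dots,c_n\in\mathbb R$.

### 2.1 The One-Dimensional Case

We first record a form of Curtiss's continuity theorem [6]. It allows us to work with approximate representations.

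**Proposition 1** *Let $0\in\Theta$ and let $f:\Theta\to\mathbb R$ be continuous. If $L_{\nu_n}\to f$ pointwise on a dense subset $E$ of $\Theta$, then $f=L_\nu$ on $\Theta$ for some measure $\nu$.*

*Proof.* Each $\theta\in\Theta$ is a convex combination of finitely many points of $E$, so $\limsup_n L_{\nu_n}(\theta)<\infty$. Apply this at $0$ and at $\pm\delta e_j$ for a small $\delta>0$. After discarding finitely many terms, the $\nu_n$ have bounded mass, and they are tight by Markov's inequality. Pass to a subsequence converging weakly to a measure $\nu$.

Given $\theta\in\Theta$, choose $r>1$ with $r\theta\in\Theta$. The eventual bound on $L_{\nu_n}(r\theta)$ makes $e^{\langle x,\theta\rangle}$ uniformly integrable, so $L_{\nu_n}(\theta)\to L_\nu(\theta)<\infty$. Thus $L_\nu$ is finite and convex on $\Theta$, and hence continuous. It equals $f$ on $E$, and therefore on $\Theta$. ∎

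**Proposition 2** (Bernstein [5], Widder [16]) *An exponentially convex function $g$ on an open interval $I\ni0$ is the Laplace transform of a unique finite measure on $\mathbb R$.*

*Proof.* Let $t_k=t_0+kh$, for $0\le k\le N$, be points of $I$ with $h>0$. We claim that the vector $(g(t_k))_k$ lies in the closed convex cone generated by the vectors $(e^{t_kx})_k$, $x\in\mathbb R$. By separation in $\mathbb R^{N+1}$, it suffices to show that
$$\sum_k c_ke^{t_kx}\ge0\ \text{ for all }x\quad\Longrightarrow\quad\sum_k c_kg(t_k)\ge0 .$$

Assume the left side. Substituting $y=e^{hx/2}$ shows that the even polynomial $\sum_k c_ky^{2k}$ is non-negative for $y>0$, and so on all of $\mathbb R$. It therefore equals $q(y)^2+r(y)^2$ for real polynomials $q=\sum_{k=0}^N q_ky^k$ and $r=\sum_{k=0}^N r_ky^k$. Apply the linear functional $y^m\mapsto g(t_0+mh/2)$, $0\le m\le2N$, to this identity. By (2.1),
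$$\sum_k c_kg(t_k)=\sum_{k,l}(q_kq_l+r_kr_l)\,g\Big(\frac{t_k+t_l}{2}\Big)\ge0 ,$$
which proves the claim.

Hence there is a finitely supported measure $\nu_n$ with $|L_{\nu_n}-g|\le1/n$ on $2^{-n}\mathbb Z\cap I\cap[-n,n]$. These transforms converge to $g$ at the dyadic points of $I$, so Proposition 1 gives a representing measure. It is unique, and its mass is $g(0)$. ∎

### 2.2 Splitting along a Coordinate

Let $f$ be exponentially convex on $\Theta$. Its restriction to a line is again exponentially convex. So for each $\theta\in\Theta$ and each $j$, there is a unique measure $\sigma_j[f,\theta]$ on $\mathbb R$, of mass $f(\theta)$, such that
$$f(\theta+te_j)=\int e^{tx}\,d\sigma_j[f,\theta](x)\qquad\text{whenever }\theta+te_j\in\Theta.\tag{2.2}$$
The key fact is that restricting these measures to a fixed set preserves exponential convexity in all $d$ variables.

**Proposition 3** *Fix $j$ and a Borel set $B\subseteq\mathbb R$, and put $f_B(\theta)=\sigma_j[f,\theta](B)$. Then $f_B$ is exponentially convex on $\Theta$. For every $\theta\in\Theta$, the measure $\sigma_j[f_B,\theta]$ is carried by $B$, and $\sigma_i[f_B,\theta]\le\sigma_i[f,\theta]$ for all $i$.*

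*Proof.* Take finitely many $\theta_k\in\Theta$ and $c_k\in\mathbb R$, and write $m_{kl}=(\theta_k+\theta_l)/2$. For $t$ in an interval around $0$ on which all $\theta_k+te_j$ lie in $\Theta$, set
$$g(t)=\sum_{k,l}c_kc_l\,f(m_{kl}+te_j).$$
This function is exponentially convex. Indeed, $\sum_{p,q}a_pa_q\,g((t_p+t_q)/2)$ is the sum (2.1) for $f$ at the points $\theta_k+t_pe_j$, with coefficients $c_ka_p$. By Proposition 2, $g$ is the transform of a positive measure. By (2.2) and uniqueness, that measure is $\sum_{k,l}c_kc_l\,\sigma_j[f,m_{kl}]$. Evaluating it on $B$ gives (2.1) for $f_B$.

For continuity, note that $0\le f_B\le f$, and that (2.1) with $c=(1,-1)$ makes $f_B$ midpoint convex. Suppose $f\le M$ on a ball in $\Theta$ centered at $\theta$, and $\theta\pm2^nh$ lie in that ball. Halving $n$ times gives $f_B(\theta\pm h)-f_B(\theta)\le2^{-n}M$. These two differences have a non-negative sum, so each is at most $2^{-n}M$ in absolute value. Thus $f_B$ is continuous.

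Next, whenever $\theta+se_j\in\Theta$, uniqueness gives $\sigma_j[f,\theta+se_j]=e^{sx}\sigma_j[f,\theta]$. Hence
$$f_B(\theta+se_j)=\int_B e^{sx}\,d\sigma_j[f,\theta](x),$$
so $\sigma_j[f_B,\theta]$ is the restriction of $\sigma_j[f,\theta]$ to $B$. Finally, $f=f_B+f_{\mathbb R\setminus B}$, so uniqueness gives
$$\sigma_i[f,\theta]=\sigma_i[f_B,\theta]+\sigma_i[f_{\mathbb R\setminus B},\theta]\ge\sigma_i[f_B,\theta].\qquad∎$$

### 2.3 Representation Theorem

We now split in every coordinate and quantize.

**Theorem 1** (Devinatz [7]; see also [14]) *A function $f:\Theta\to\mathbb R$ is exponentially convex if and only if $f=L_\nu$ on $\Theta$ for some measure $\nu$. The measure is unique.*

*Proof.* If $f=L_\nu$, then $f$ is continuous and the sum (2.1) equals $\int\big(\sum_kc_ke^{\langle x,\theta_k\rangle/2}\big)^2d\nu\ge0$. Uniqueness was recalled in section 1.

For the converse we may assume $0\in\Theta$, since translating $\theta$ only multiplies the measure by an exponential. Fix $\varepsilon>0$. Use Proposition 3 to split $f$ along the first coordinate, with $B$ running over the intervals $[\varepsilon n,\varepsilon n+\varepsilon)$, $n\in\mathbb Z$. Split each piece along the second coordinate in the same way, and so on. After $d$ rounds,
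$$f=\sum_{k\in\mathbb Z^d}f_k ,$$
with each $f_k$ exponentially convex. Moreover, $\sigma_j[f_k,\theta]$ is carried by $[\varepsilon k_j,\varepsilon k_j+\varepsilon)$ for all $j$ and $\theta$: round $j$ ensures this, and later rounds only decrease these measures. By (2.2), whenever $\theta$ and $\theta+te_j$ lie in $\Theta$,
$$e^{-\varepsilon|t|}\,e^{\varepsilon k_jt}f_k(\theta)\;\le\;f_k(\theta+te_j)\;\le\;e^{\varepsilon|t|}\,e^{\varepsilon k_jt}f_k(\theta).\tag{2.3}$$

Fix $\theta\in\Theta$. Since $\Theta$ is open and connected, it contains a path from $0$ to $\theta$ made of finitely many segments parallel to the axes. Choose the path independently of $\varepsilon$ and $k$, and let $\ell$ be its length. Applying (2.3) along the path gives
$$e^{-\varepsilon\ell}f_k(0)\,e^{\langle\varepsilon k,\theta\rangle}\;\le\;f_k(\theta)\;\le\;e^{\varepsilon\ell}f_k(0)\,e^{\langle\varepsilon k,\theta\rangle}.$$
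Let $\nu_\varepsilon$ put mass $f_k(0)$ at the grid point $\varepsilon k$. Summing over $k$ yields
$$e^{-\varepsilon\ell}L_{\nu_\varepsilon}(\theta)\le f(\theta)\le e^{\varepsilon\ell}L_{\nu_\varepsilon}(\theta).$$
So $L_{\nu_\varepsilon}\to f$ pointwise as $\varepsilon\to0$, and Proposition 1 finishes the proof. ∎

In hindsight, $f_k$ is the transform of the part of $\nu$ in one grid cell, and $\nu_\varepsilon$ is $\nu$ rounded to the grid. Proposition 3 lets us form these clusters before we know that $\nu$ exists.

## 3 Bijection with Exponential Families

With the measure available, the bijection reduces to convex duality. We fix the definitions first.

### 3.1 Exponential Families

As in [1], we work with the distribution of the sufficient statistic.

**Definition 2** Let $\nu$ be a measure that is not carried by an affine hyperplane, and suppose $L_\nu$ is finite on $\Theta$. The *log-partition function* is $\psi=\log L_\nu$ on $\Theta$. The *exponential family* is the set of probability measures
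$$\mathcal F=\{P_\theta:\theta\in\Theta\},\qquad P_\theta=e^{\langle x,\theta\rangle-\psi(\theta)}\nu .$$
The family is *regular* if $\Theta$ is the whole set $\{L_\nu<\infty\}$.

If $\nu=p_0\,m$ for a reference measure $m$, then $P_\theta$ has density
$$p_\theta(x)=e^{\langle x,\theta\rangle-\psi(\theta)}p_0(x).$$
The choice $m=\nu$, $p_0\equiv1$ is always available.

Differentiation shows that $\nabla\psi(\theta)$ is the mean of $P_\theta$ and $\nabla^2\psi(\theta)$ is its covariance. For a non-zero measure, the hyperplane condition is equivalent to strict convexity of $\psi$. It makes the covariance positive definite, whereas a measure carried by $\{\langle x,u\rangle=c\}$ has $\psi(\theta+tu)=\psi(\theta)+tc$.

### 3.2 Bregman Divergences and Legendre Duality

Let $S\subseteq\mathbb R^d$ be convex with non-empty interior. Let $\phi:S\to\mathbb R$ be convex, and strictly convex and differentiable on $\operatorname{int}S$. Its *Bregman divergence* is
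$$D_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle x-\mu,\nabla\phi(\mu)\rangle,\qquad x\in S,\ \mu\in\operatorname{int}S .$$

We identify two divergences if their domains have the same interior and they agree there. Fixing $\mu$ shows that this happens exactly when their generators differ by an affine function on that interior. The convention only ignores boundary values. For closed generators, such as convex conjugates, it is ordinary equality, because a closed convex function is determined by its values on the interior of its domain [13, Section 7].

**Definition 3** Let $\phi$ be as above, and let $\psi:\Theta\to\mathbb R$ be strictly convex and differentiable. We call $(\phi,S)$ and $(\psi,\Theta)$ a *Legendre pair* if $\nabla\psi:\Theta\to\operatorname{int}S$ is a bijection with inverse $\nabla\phi$, and
$$\phi(\mu)+\psi(\theta)=\langle\mu,\theta\rangle\qquad\text{whenever }\mu=\nabla\psi(\theta).$$

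This is the conjugacy assumed in [1, Theorem 3]. Substituting it into the definition of $D_\phi$ gives
$$\langle x,\theta\rangle-\psi(\theta)=\phi(x)-D_\phi(x,\mu),\qquad x\in S,\ \mu=\nabla\psi(\theta).\tag{3.4}$$
Conjugacy alone does not produce a family.

**Example 1:** The functions $\phi(x)=x^4/4$ and $\psi(\theta)=\frac34|\theta|^{4/3}$ form a Legendre pair on $\mathbb R$. Suppose that $e^{-D_\phi(x,\mu)}b(x)$ were a probability density for every $\mu$, with respect to some fixed measure $m$. By (3.4), the measure $e^{-\phi}b\,m$ would have Laplace transform $e^\psi$ on $\mathbb R$. But $e^\psi$ is not twice differentiable at $0$. So no exponential family corresponds to $D_\phi$.

### 3.3 Bijection Theorem

The following is the theorem of [1], with the necessary and sufficient condition for a divergence to occur.

**Theorem 2** *Let $(\phi,S)$ and $(\psi,\Theta)$ be a Legendre pair.*

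*(a) The function $\psi$ is the log-partition function of an exponential family if and only if $e^\psi$ is exponentially convex.*

*(b) In that case, with $\mu$ the mean of $P_\theta$,*
$$p_\theta(x)=\exp(-D_\phi(x,\mu))\,b_\phi(x)\qquad(x\in S,\ \theta\in\Theta)\tag{3.5}$$
*holds for exactly one function $b_\phi$, namely $e^\phi p_0$. If $p_0$ is positive at $d+1$ affinely independent points of $S$, as it is when $p_0\equiv1$, then no other Bregman divergence on $S$ gives such a factorization.*

*(c) The map $\mathcal F\mapsto D_\phi$ is a bijection from the exponential families whose log-partition function belongs to a Legendre pair onto the divergences of Legendre pairs with $e^\psi$ exponentially convex.*

*Proof.* (a) Apply Theorem 1 to $e^\psi$. The strict convexity of $\psi$ gives the hyperplane condition.

(b) Exponentiating (3.4) gives (3.5) and forces $b_\phi=e^\phi p_0$. Suppose a generator $\phi+h$ on $S$ also gives a factorization. At each of the $d+1$ points $x_i$, the difference of the two divergences is then independent of $\mu$. That difference is $h(x_i)-T_\mu(x_i)$, where
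$$T_\mu(x)=h(\mu)+\langle x-\mu,\nabla h(\mu)\rangle .$$
An affine function is determined by its values at the $x_i$, so $T_\mu=T$ does not depend on $\mu$. Thus $h(\mu)=T(\mu)$ is affine on $\operatorname{int}S$, and the divergences coincide.

(c) Consider two such families, marking the second by primes. We show that $\mathcal F=\mathcal F'$ and $D_\phi=D_{\phi'}$ are each equivalent to the existence of $a\in\mathbb R^d$ and $c\in\mathbb R$ with
$$\Theta'=\Theta-a,\qquad\psi'(\theta)=\psi(\theta+a)+c.\tag{3.6}$$

If $\mathcal F=\mathcal F'$, comparing a common member gives $\nu'=e^{\langle x,a\rangle+c}\nu$ for some $a$ and $c$. Then $P'_\theta$ is proportional to $e^{\langle x,\theta+a\rangle}\nu$. By the hyperplane condition, distinct vectors $\eta$ give non-proportional measures $e^{\langle x,\eta\rangle}\nu$. Hence $\Theta'+a=\Theta$, and (3.6) follows. Conversely, (3.6) and uniqueness give $\nu'=e^{\langle x,a\rangle+c}\nu$, so $P'_\theta=P_{\theta+a}$ and $\mathcal F'=\mathcal F$.

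By Definition 3, (3.6) holds exactly when $\operatorname{int}S'=\operatorname{int}S$ and $\phi'(\mu)=\phi(\mu)-\langle\mu,a\rangle-c$ there. Such $a$ and $c$ exist exactly when $D_\phi=D_{\phi'}$.

The map is therefore well defined and one-to-one. It is onto by (a). ∎

### 3.4 The Regular Case

In the formulation of [2], conjugacy is derived rather than assumed. Write $\psi^*(x)=\sup_\theta\{\langle x,\theta\rangle-\psi(\theta)\}$.

**Definition 4** Call $\psi:\mathbb R^d\to(-\infty,\infty]$ *admissible* if

- it is convex and lower semicontinuous;
- $\Theta=\{\psi<\infty\}$ is non-empty and open;
- on $\Theta$, $\psi$ is strictly convex and $e^\psi$ is exponentially convex.

A Bregman divergence is *regular* if it is generated by $\psi^*$ on $\{\psi^*<\infty\}$ for an admissible $\psi$.

We spell out lower semicontinuity because the next theorem needs it. The function $-\sqrt{-2\theta}$ on $(-\infty,0)$ meets the other conditions, but the corresponding transform is also finite at $0$. Its family, the inverse Gaussian, is therefore not regular, although Theorem 2 covers it.

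**Theorem 3** *The map $\mathcal F\mapsto D_{\psi^*}$ is a bijection between regular exponential families and regular Bregman divergences. Formula (3.5) holds with $\phi=\psi^*$ and $S=\{\psi^*<\infty\}$.*

*Proof.* We first show that the admissible functions are exactly the functions $\log L_\nu$ of regular families. For a regular family, $\log L_\nu$ is lower semicontinuous by Fatou's lemma. The other conditions follow from section 3.1 and Theorem 1.

Conversely, let $\psi$ be admissible. Theorem 1 gives a measure $\nu$ with $L_\nu=e^\psi$ on $\Theta$, and strict convexity gives the hyperplane condition. Suppose $L_\nu(\eta)<\infty$ for some $\eta\notin\Theta$. By convexity, $L_\nu$ is bounded on a segment from a point of $\Theta$ to $\eta$. So $\psi$ stays bounded above as this segment approaches its first point outside $\Theta$, where $\psi=\infty$. This contradicts lower semicontinuity. Hence the family is regular, and in particular $\psi$ is smooth on $\Theta$.

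It remains to check that $\phi=\psi^*$ and $\psi$ form a Legendre pair. We use three basic facts about the subgradients of a proper lower semicontinuous convex function and its conjugate [13, Theorems 23.5, 23.4 and 25.1].

1. The conditions $\theta\in\partial\phi(\mu)$, $\mu\in\partial\psi(\theta)$ and $\phi(\mu)+\psi(\theta)=\langle\mu,\theta\rangle$ are equivalent.
2. The set $\partial\phi(\mu)$ is non-empty and bounded exactly when $\mu\in\operatorname{int}S$.
3. A convex function is differentiable exactly where it has a unique subgradient, which is then its gradient.

Here $\mu\in\partial\psi(\theta)$ means that $\theta\in\Theta$ and $\mu=\nabla\psi(\theta)$. Strict convexity makes $\nabla\psi$ injective, so by (1) each $\partial\phi(\mu)$ has at most one element. Then (2) gives $\nabla\psi(\Theta)=\operatorname{int}S$, and (3) gives $\nabla\phi=(\nabla\psi)^{-1}$ there. If $\phi$ were affine on a segment in $\operatorname{int}S$, its gradient would be constant on that segment. So $\phi$ is strictly convex on $\operatorname{int}S$.

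Together with (1), this verifies Definition 3. Parts (b) and (c) of Theorem 2 now give the result. ∎

## 4 Related Work

Three lines of work bear on this proof. The first concerns the bijection itself. Identity (3.4) goes back to Forster and Warmuth [10]. The bijection and its regularity condition are due to Banerjee et al. [1, 2], and section 3 follows their duality argument. Recent accounts use or rederive the passage from families to divergences [8, 9]. Frongillo and Reid [11] reach a broader class of divergences by passing to generalized exponential families.

The second concerns the representation theorem. Widder's proof in one variable [16] goes through analyticity and the Hamburger moment problem. The operator approach in several variables [7, 14] builds a Hilbert space from the kernel in (2.1). It then obtains self-adjoint operators from translations, shows that their spectral resolutions commute, and applies the spectral theorem. Viselter [15] instead adapts the dimensional extension method for moment problems, which also controls the support of the measure. The text of [2] is short because it cites the representation theorem. Our simplification concerns the complete argument, in which Propositions 1–3 and the estimate (2.3) replace all of the operator theory.

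The third, and the closest in method, is the theory of perfect semigroups of Berg, Christensen and Ressel [4, Section 6.5]. They show that a product of perfect semigroups is perfect by using uniqueness in one variable to transfer positivity to the other. The first paragraph of the proof of Proposition 3 is that idea. They then assemble the joint measure by an extension theorem for bimeasures. The grid argument makes that theorem unnecessary. It also does not need $\Theta$ to be a semigroup or a product set. We know of no earlier proof that proceeds by this quantization.

Two smaller devices are also classical. Combining sums of squares with separation, as in Proposition 2, is M. Riesz's approach to moment problems. The continuity argument in Proposition 3 is Jensen's [12].

## 5 Conclusion

The substantial step in the bijection theorem is the construction of a measure from an exponentially convex function. We carried it out by splitting the function along each coordinate and rounding the pieces to a grid. For Legendre pairs, this shows that exponential convexity of $e^\psi$ is exactly what a divergence needs in order to come from an exponential family. It also gives a complete elementary proof of the bijection between regular families and regular divergences.
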